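# Group Coordinate Descent for Atomic Norm Denoising: A Linear Rate Set by Sparsity Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Cabric proposed a cyclic coordinate descent solver for atomic norm soft thresholding (AST). Their main theorem asserts that it reaches any tolerance $\varepsilon$ in finitely many iterations, with no bound on their number. This paper shows that the assertion fails for a set of ten atoms in $\mathbb R^5$, and proves quantitative versions of it for a modified solver. The modification refines a group of atoms at once, using the same single-atom projection. On every compact symmetric atomic set, the solver stops after $O(1/\varepsilon)$ iterations. On line spectra, it stops after $O(\log(1/\varepsilon))$ iterations with high probability, for every observation. The main result concerns solutions with $L$ separated frequencies. After an initial phase independent of $\varepsilon$, each digit of accuracy costs $O(L\log^2 2L)$ iterations. The constant is absolute, and nothing is assumed about the dual certificate.

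## I. Introduction

Atomic norm denoising fits a sparse combination of atoms from a continuous dictionary to an observation $y$. For $\zeta>0$, the AST problem [2] is

$$\underset{x}{\text{Minimize}}\quad \|x\|_{\mathcal A}+\frac\zeta2\|y-x\|^2. \tag{1}$$

Li and Cabric [1] avoid semidefinite programming by storing a list of weighted atoms and updating one at a time. Their Theorem 3 states that the cyclic version returns an $\varepsilon$-optimal list after some number $K<\infty$ of iterations. Their experiments suggest that $K$ grows like $L^2$ when the solution has $L$ spectral lines. This paper supplies the following guarantees.

- **The cyclic solver can run forever**, even when every subproblem has a unique solution (Theorem 1). A general guarantee therefore requires a change to the solver.
- **A solver with a group refining step always terminates**, within a number of iterations of optimal dimension-free order (Theorem 2).
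- **For a solution with $L$ separated lines, the linear rate depends only on $L$** (Theorem 3). It is independent of the signal length, the number of snapshots, the amplitudes and the dual certificate. This is the main result.
- **Without separation, convergence on line spectra is still linear** for every observation, with an instance-dependent constant (Theorem 4).

Section II gives background and related work. Section III presents the counterexample, and Section IV develops the solver. Section V treats line spectra. Sections VI and VII discuss limitations and conclude.

*Notations:* The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. Complex spaces carry the real part of their usual inner product. Frequencies lie on $\mathbb R/2\pi\mathbb Z$, with the wrap-around distance. For a measure $\sigma$, write $\hat\sigma(l)=\int e^{\mathrm ilf}d\sigma(f)$. The $\ell_2$ norm of a sequence over the integers in $I$ is $\|\cdot\|_I$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

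## II. Preliminaries and Related Work

Let $\mathcal A=-\mathcal A$ be a compact subset of a Euclidean space of real dimension $n$, and let $\rho=\max_{a\in\mathcal A}\|a\|$. A *tuple* is a pair $(c,a)$ with $c\ge0$ and $a\in\mathcal A$. For a finite family $\mathcal S$ of tuples, define

$$x(\mathcal S)=\sum_{\mathcal S}ca,\qquad m(\mathcal S)=\sum_{\mathcal S}c,\qquad h(\mathcal S)=m(\mathcal S)+\frac\zeta2\|y-x(\mathcal S)\|^2 .$$

Let $x^*$ solve (1), with value $h^*$, and put $m^*=\|x^*\|_{\mathcal A}$ and $h_0=\zeta\|y\|^2/2$. By Carathéodory's theorem, $\min h=h^*$. A minimizing family is called *optimal*; it has $x(\mathcal S)=x^*$ and $m(\mathcal S)=m^*$. Assume $x^*\ne0$, since otherwise the solver below stops at its first test.

The dual certificate is $z=\zeta(y-x^*)$, and the *slack* of an atom is $s(a)=1-\langle z,a\rangle$. The optimality conditions [2, Lemma 1] are $s\ge0$ and $\langle z,x^*\rangle=m^*$. Expanding the square gives

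$$E(\mathcal S):=h(\mathcal S)-h^*=\sum_{\mathcal S}c\,s(a)+\frac\zeta2\|x(\mathcal S)-x^*\|^2. \tag{2}$$

With $r=y-x(\mathcal S)$, convexity gives

$$m^*-m(\mathcal S)-\zeta\langle r,x^*-x(\mathcal S)\rangle\le-E(\mathcal S). \tag{3}$$

The *line spectral* atoms with $N\ge2$ samples and $M\ge1$ snapshots are

$$a=w(f)\,u(f)\,b^{\mathsf H},\qquad u(f)=(e^{\mathrm ikf})_{k=0}^{N-1},\qquad b\in\mathbb C^M,\ \|b\|=1. \tag{4}$$

Here $w>0$, and $w^{-2}$ is a trigonometric polynomial of degree less than $N$. This covers the single-snapshot, multiple-snapshot and reweighted one-dimensional sets of [1]. The dual polynomial $q(f)=z^{\mathsf H}u(f)$ satisfies $w\|q\|\le1$, and

$$2s(a)=\|b-w(f)q(f)\|^2+1-w(f)^2\|q(f)\|^2. \tag{5}$$

Conditional gradient methods converge at rate $O(1/k)$ on problems of this kind [3], [4]. Linear rates are known for methods that re-optimize all weights [5]–[7]. Finite or quadratic convergence is known when the positions are optimized as well [8], [9]. These faster results assume that the certificate touches its bound at finitely many points, with quadratic growth at each. Garber [10] removes strict complementarity for the spectrahedron. Interior-point solvers for AST are studied in [11]; the standard iteration bounds for such methods grow with $N$. To my knowledge, no earlier linear rate for continuous line spectra depends only on $L$.

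Several ingredients below are borrowed. Moving the mass of a cluster onto one new atom is the idea behind the analysis of Pieper and Walter [5], and it becomes an algorithmic step in [9]. Garber and Wolf [12] use nearest-atom projections in conditional gradient methods. The heaviest-ball rule comes from robust clustering [13], and Carathéodory pruning is standard; see [14]. The division into near and far frequencies follows [15], [16]. The main new ingredient is Lemma 5, an error bound that holds uniformly over all certificates.

One classical inequality is needed. If $f_1,\dots,f_L$ are at mutual distance at least $\Delta$, the matrix with zero diagonal and entries $1/\sin((f_j-f_k)/2)$ has operator norm at most $2\pi/\Delta$ [17]. Summing geometric series, and then summing by parts, gives

$$\Big\|\Big(\mathbf 1_{j\ne k}\sum_l\varpi(l)e^{\mathrm il(f_j-f_k)}\Big)_{j,k}\Big\|_{\rm op}\le\frac{2\pi}\Delta\sum_l|\varpi(l+1)-\varpi(l)| \tag{6}$$

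for every finitely supported sequence $\varpi$.

## III. Failure of Cyclic Refining

The cyclic solver [1, Algorithm 1] starts from the empty list. It uses $\zeta'=\zeta/(1-\delta)$ in its subproblems, where $\delta=\varepsilon/(\zeta\|y\|^2+\varepsilon)$. A sweep replaces each tuple in turn by the best tuple given the others. Sweeps repeat until

$$|m(\mathcal S)-\zeta\langle r,x(\mathcal S)\rangle|\le\varepsilon. \tag{7}$$

The solver then appends the best new tuple if $\zeta\max_a\langle r,a\rangle>1$, and stops otherwise.

The proof in [1] infers stationarity of all tuples from convergence of the objective. Powell [18] showed that such an inference can fail for nonconvex coordinate descent. It fails here too.

**Theorem 1.** *There are a symmetric set of ten unit vectors in $\mathbb R^5$ and an observation $y$ such that, for $\zeta=1$ and every $0<\varepsilon\le1/32$, the cyclic solver never meets its stopping conditions. Every subproblem has a unique minimizer, and every iterate has $E>1/32$.*

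*Proof.* Take unit vectors $v_\star$ and $v_k$, $k\in\mathbb Z/4$, with

$$\langle v_k,v_{k+1}\rangle=-\tfrac14,\qquad \langle v_k,v_{k+2}\rangle=0,\qquad (\langle v_\star,v_k\rangle)_{k=0}^3=(0,\tfrac1{16},\tfrac18,\tfrac18).$$

The Gram matrix is strictly diagonally dominant, so such a basis of $\mathbb R^5$ exists. Let $\mathcal A$ consist of these vectors and their negatives. Define $y$ by $\langle y,v_k\rangle=2$ and $\langle y,v_\star\rangle=7/3$. Then $\delta\le\varepsilon/5\le1/160$.

Measure weights in units of $1+\delta$. If the fixed tuples sum to $x'$ in these units, define the *score* of an atom $a$ as

$$\frac{\langle y,a\rangle-1+\delta}{1+\delta}-\langle x',a\rangle.$$

A subproblem selects the atom of largest score and uses that score as its weight. All scores of the five basis vectors below exceed $-1$, so their negatives have negative scores. Put $\beta=(4/3+\delta)/(1+\delta)\in(5/4,4/3)$. The first subproblems are as follows.

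| $x'$ | $v_\star$ | $v_0$ | $v_1$ | $v_2$ | $v_3$ | selected |
|---|---|---|---|---|---|---|
| $0$ | $\beta$ | $1$ | $1$ | $1$ | $1$ | $v_\star$ |
| $\beta v_\star$ | $0$ | $1$ | $1-\beta/16$ | $1-\beta/8$ | $1-\beta/8$ | $v_0$ |
| $v_0$ | $\beta$ | $0$ | $5/4$ | $1$ | $5/4$ | $v_\star$ |
| $\beta v_\star+v_0$ | $0$ | $0$ | $5/4-\beta/16$ | $1-\beta/8$ | $5/4-\beta/8$ | $v_1$ |

The lists with one and two tuples are unchanged by a sweep. For them, the left side of (7) is $\delta m(\mathcal S)\le3\delta\le\varepsilon$, and some atom has $\langle r,a\rangle\ge2$. The solver therefore reaches the list $(\beta,v_\star),(c_0,v_0),(c_1,v_1)$, where $c_0=1$ and $c_1=5/4-\beta/16>7/6$.

For $k\ge1$, set $c_{k+1}=1+c_k/4$. The sequence $(c_k)$ increases strictly to $4/3$. When $x'=c_{k-1}v_{k-1}+c_kv_k$ with $k\ge1$, the scores are:

- $c_{k+1}>124/96$ for $v_{k+1}$;
- $1+c_{k-1}/4<c_{k+1}$ for $v_{k-2}$;
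- between $-1/3$ and $1/3$ for $v_{k-1}$ and $v_k$;
- between $0$ and $4/3-c_1/16<121/96$ for $v_\star$.

Cyclic order always refines the oldest tuple. By induction, the solver inserts $(c_2,v_2),(c_3,v_3),\dots$ for as long as (7) fails.

After each sweep, the atoms are $v_{k-2},v_{k-1},v_k$ with $k\ge4$. Their scores relative to the whole list are $c_k-c_{k-2}$, $c_k/4$ and $0$. Hence $\langle r,x(\mathcal S)\rangle-m(\mathcal S)\ge1/4-4\delta>\varepsilon$, so (7) always fails.

Finally, at every iterate some atom has score at least $7/24$ relative to the whole list. The middle atom does once $v_\star$ has left. Before that, the next atom to enter has score at least $1$. Such an atom has $\langle r,a\rangle-1\ge7/24-\delta>1/4$, so adding it lowers $h$ by more than $1/32$. ∎

## IV. A Group Coordinate Descent Method for AST

### A. Descent Steps and Termination

The solver uses four operations. Tuples of weight zero are discarded.

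- *Rescaling* multiplies all weights by the nonnegative number that minimizes $h$. Afterwards $m(\mathcal S)=\zeta\langle r,x(\mathcal S)\rangle$.
- *Expanding* appends a minimizer of $c+\frac\zeta2\|r-ca\|^2$ over $c\ge0$ and $a\in\mathcal A$. This is the projection of [1], assumed exact as it is there.
- *Pruning* makes the atoms linearly independent. Given a linear relation among them, choose its sign so that the coefficients have nonnegative sum. Subtract from the weights the largest multiple of these coefficients that keeps them nonnegative, and repeat. This preserves $x(\mathcal S)$ and does not increase $m(\mathcal S)$.
- *Group refining*, for $\mathcal G\subseteq\mathcal S$ and $\theta\in(0,1]$, multiplies the weights in $\mathcal G$ by $1-\theta$ and then expands. With one tuple and $\theta=1$, it is the refining step of [1].

Groups are formed greedily. Given $R\ge0$, put $\mathcal Q_0=\mathcal S$. Among closed balls of radius $R$ centered at atoms of $\mathcal Q_{\ell-1}$, choose one containing the most weight from $\mathcal Q_{\ell-1}$. Let $\mathcal P_\ell$ be the tuples of $\mathcal Q_{\ell-1}$ in that ball, and set $\mathcal Q_\ell=\mathcal Q_{\ell-1}\setminus\mathcal P_\ell$. Once the tuples are exhausted, all further groups are empty.

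Indices are drawn from the decreasing probability distribution

$$\pi_\ell=\frac1{\log_2(\ell+1)}-\frac1{\log_2(\ell+2)}\asymp\frac1{\ell\log^2 2\ell},\qquad \ell\ge1.$$

> **Algorithm 1: Group Coordinate Descent for AST**
>
> Start with $\mathcal S=\emptyset$ and repeat:
> 1. Rescale, and compute $v=\max\{0,\ \zeta\max_a\langle r,a\rangle-1\}$.
> 2. If $v\,h(\mathcal S)\le\varepsilon$, return $\mathcal S$.
> 3. Expand and prune.
> 4. With probability $1/2$ set $R=0$; otherwise draw $R$ uniformly from $[0,\rho]$. Draw $\ell,\ell'$ independently from $\pi$. Choose $\mathcal G=\mathcal P_\ell$ or $\mathcal G=\mathcal Q_\ell$ by a fair coin.
> 5. Refine $\mathcal G$ with $\theta=2^{1-\ell'}$. Keep the result only if it lowers $h$. Prune.

An iteration needs two projections and one correlation maximization. If the Gram matrix and a QR factorization of the atoms are maintained, the remaining work is $O(n|\mathcal S|)$. Let $K$ be the number of iterations, and let $E_k$ and $v_k$ be the values at the $k$-th test.

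**Theorem 2.** *For every compact symmetric $\mathcal A$, every $\varepsilon>0$ and every outcome of the random draws, Algorithm 1 returns a family with $E\le\varepsilon$, and*

$$K\le2+\frac{10\,\zeta\rho^2(h^*)^2}{\min\{\varepsilon,h^*\}}.$$

*Moreover,*

$$E_{k+1}\le\frac{2\zeta\rho^2(m^*)^2}{k},\qquad\text{and the test is passed whenever}\quad E_k\le\frac{\varepsilon^2}{2\zeta\rho^2h_0^2}. \tag{8}$$

*Proof.* No step increases $h$. After rescaling, (3) gives $E_k\le\zeta\langle r,x^*\rangle-m^*\le v_km^*\le v_kh(\mathcal S)$. The output is therefore $\varepsilon$-optimal.

Expanding lowers $h$ by at least $v_k^2/(2\zeta\rho^2)$. It follows that $1/E_{k+1}\ge1/E_k+1/(2\zeta\rho^2(m^*)^2)$, which is the first part of (8). A failed test has $v_k>\varepsilon/h_0$, which gives the second part.

Put $\varepsilon'=\min\{\varepsilon,h^*\}$ and $\Lambda=2\zeta\rho^2(h^*)^2$. After $\lceil\Lambda/\varepsilon'\rceil$ iterations, $E\le\varepsilon'$ and $h\le2h^*$. Each later failed test is followed by a decrease greater than $\varepsilon'^2/(4\Lambda)$. There are at most $4\Lambda/\varepsilon'$ such tests. ∎

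**Remark 1.** This is the usual conditional gradient argument, and the usual sparsity example [4] shows that its order is optimal. Take atoms $\pm a_j$ with $a_j=(e_0+e_j)/\sqrt2$ for $1\le j\le J$. Let $\zeta=1$ and $y=\sqrt2e_0+\frac tJ\sum_ja_j$, with $t\ge1$. Then $h^*=t+1$. By (2), every family with at most $J/2$ tuples has $E\ge t^2/(8J)\ge(h^*)^2/(32J)$.

### B. A Criterion for Linear Convergence

Fix $L\ge1$ and $\kappa\ge1$. Call a radius $R$ *$(L,\kappa)$-good* for $\mathcal S$ if some optimal family $(c_j^*,a_j^*)_{j=1}^L$, with zero weights allowed, satisfies

$$\sum_{j=1}^L\|x(\mathcal P_j)-c_j^*a_j^*\|^2+\|x(\mathcal Q_L)\|^2\le\frac\kappa\zeta E(\mathcal S). \tag{9}$$

The condition concerns sums over groups. Individual atoms may converge much more slowly than these sums.

**Lemma 1.** *Suppose that for every pruned $\mathcal S$ with $E(\mathcal S)\le\bar E$, the random radius is $(L,\kappa)$-good with probability at least $p_0$. Let $0<\underline E\le\bar E$ and $0<\eta<1$. Once $E_k\le\bar E$, with probability at least $1-\eta$ the solver stops or reaches error $\underline E$ within*

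$$O\!\left(\frac{\kappa L}{p_0}\,\log^2(2\kappa)\,\log^2(2L)\,\log\frac{2\bar E}{\underline E\,\eta}\right)$$

*further iterations. The implied constant is absolute.*

*Proof.* Fix a good radius. Write $\mathcal G_j=\mathcal P_j$ for $j\le L$, and $\mathcal G_{L+1}=\mathcal Q_L$ with $c^*_{L+1}=0$. Put $d_j=c_j^*a_j^*-x(\mathcal G_j)$. When $\mathcal G_j$ is refined, $(\theta c_j^*,a_j^*)$ is a candidate for the new tuple. The change in $h$ is therefore at most

$$\theta\big(c_j^*-m(\mathcal G_j)-\zeta\langle r,d_j\rangle\big)+\frac{\zeta\theta^2}2\|d_j\|^2.$$

By (3) and (9), these $L+1$ bounds sum to at most $-\theta(1-\kappa\theta/2)E$. For $\ell'=1+\lceil\log_2\kappa\rceil$, this is at most $-E/(4\kappa)$.

Each of the groups is drawn with probability at least $\pi_L/2$, and increases are rejected. Step 5 therefore lowers the expected error by a fraction at least $p_0\pi_L\pi_{\ell'}/(8\kappa)$. Since $\pi_{\ell'}\gtrsim\log^{-2}(2\kappa)$ and the other steps do not increase the error, Markov's inequality finishes the proof. ∎

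The next lemma shows that the greedy groups recover clusters without any lower bound on their weights.

**Lemma 2.** *Let $a_1^*,\dots,a_L^*$ be atoms at mutual distance at least $D$, where $0<D\le\rho$. Let $\mathcal C_j$ be the tuples of $\mathcal S$ whose atoms lie within $D/8$ of $a_j^*$, and let $\mathcal C_0$ be the rest. Suppose $R\in[D/4,D/3]$, an event of probability $D/(24\rho)$. Then $\mathcal P_1,\dots,\mathcal P_L$ can be renumbered so that*

$$\sum_jm(\mathcal C_j\setminus\mathcal P_j)^2\le\sum_jm(\mathcal P_j\setminus\mathcal C_j)^2\le3\sum_jm(\mathcal P_j\cap\mathcal C_0)^2. \tag{10}$$

*Proof.* Each group meets at most one of $\mathcal C_1,\dots,\mathcal C_L$. Call $j$ *found* if one of the $L$ groups meets $\mathcal C_j$, and give the index $j$ to the first such group. Distribute the remaining indices arbitrarily.

When $\mathcal P_j$ was formed, $\mathcal C_j$ was intact. It was therefore empty or contained in a candidate ball. Thus $m(\mathcal P_j)\ge m(\mathcal C_j)$, which gives the first inequality term by term.

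If $j$ is found, then $\mathcal P_j\setminus\mathcal C_j\subseteq\mathcal C_0$. Otherwise $\mathcal P_j\setminus\mathcal C_0$ is empty or lies in $\mathcal C_l\setminus\mathcal P_l$ for a single found $l$. The groups are disjoint, so

$$\sum_{j\text{ not found}}m(\mathcal P_j)^2\le2\sum_{j\text{ not found}}m(\mathcal P_j\cap\mathcal C_0)^2+2\sum_{l\text{ found}}m(\mathcal C_l\setminus\mathcal P_l)^2.$$

For found $l$, we have $m(\mathcal C_l\setminus\mathcal P_l)\le m(\mathcal P_l\cap\mathcal C_0)$. This gives the second inequality. ∎

## V. Convergence Rates for Line Spectra

### A. Separated Frequencies

**Theorem 3.** *There are absolute constants $C,C_\star$ with the following property. Consider the atoms (4) with $w\equiv1$. Suppose an optimal family has $L$ frequencies at mutual distance at least $\Delta$, where $C_\star/N\le\Delta\le\pi$. Put $B=\zeta Nm^*$. For $0<\varepsilon\le h_0$ and $0<\eta<1$, with probability at least $1-\eta$,*

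$$K\le C\log^2(2L)\left[L\log\frac{h_0}\varepsilon+\big(L+B\sqrt L\big)\log^3\frac{2+B}\eta\right].$$

The number $B$ is the total weight of the solution in units of the soft threshold $1/(\zeta N)$. If the weights are within a constant multiple of that threshold, the bound is $L^{3/2}+L\log(h_0/\varepsilon)$, up to logarithms of $L/\eta$.

**Remark 2.** The certificate may be completely flat. For $y=\sum_jc_ju(f_j)+e_0/\zeta$ with $c_j>0$, one has $q\equiv1$. Theorem 3 applies with the same constants, whereas the assumptions of [5]–[9] fail.

The proof verifies (9). Its main idea is that Bernstein's inequality lets one recover the low Fourier coefficients of the *positive* measure of weights from the signal. Positivity then takes over the role usually played by curvature of the certificate.

Write the optimal atoms as $a_j^*=u(f_j)b_j^{\mathsf H}$, with weights $c_j^*>0$. By (5), $b_j=q(f_j)$. Fix any $\mathcal S$, and abbreviate $x=x(\mathcal S)$ and $E=E(\mathcal S)$. For $\mathcal G\subseteq\mathcal S$, define

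$$\nu_{\mathcal G}=\sum_{\mathcal G}c\,\delta_f,\qquad \mu_{\mathcal G}=\sum_{\mathcal G}c\,b^{\mathsf H}\delta_f.$$

Write $\nu,\mu$ when $\mathcal G=\mathcal S$, and $\nu^*,\mu^*$ for the optimal family. Products such as $s\nu$ are formed tuple by tuple. The sequence $e=\hat\mu-\hat\mu^*$ is defined on all integers, and $\|e\|_{[0,N)}=\|x-x^*\|$.

Let $W=\lfloor\lambda N\rfloor$, where $\lambda\le1/(2\pi)$ is a small absolute constant fixed in Lemma 5. Until it is fixed, implied constants do not depend on $\lambda$. They require only that $W\Delta$ exceed a large absolute constant, which is arranged by choosing $C_\star$ last. Set

$$\Omega_j=\{f:|f-f_j|\le1/W\},\qquad\omega(f)=\min\{1,\ W^2\min_j|f-f_j|^2\}.$$

Let $F(t)=\sum_{|l|<W}(1-|l|/W)e^{\mathrm ilt}\ge0$ be the Fejér kernel. For a positive measure $\sigma$, define

$$[\sigma]^2=\iint F(f-f')\,d\sigma(f)\,d\sigma(f')=\sum_{|l|<W}\Big(1-\frac{|l|}W\Big)|\hat\sigma(l)|^2.$$

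The quantity $[\sigma]$ is monotone and subadditive, and its square is superadditive. It is at most $\sqrt W$ times the mass of $\sigma$. Two further facts will be used:

$$\|\hat\xi\|_I\le\sqrt2\,[\sigma]\quad\text{if the vector measure $\xi$ has $|\xi|\le\sigma$ and $I$ consists of $W$ consecutive integers}, \tag{11}$$

$$[\sigma]^2\asymp W\sum_j\sigma(\Omega_j)^2\quad\text{if $\sigma$ is supported on }\textstyle\bigcup_j\Omega_j. \tag{12}$$

Inequality (11) is the classical majorant principle [19]. To see it, modulate $\xi$ so that $I\subseteq[-W/2,W/2]$, insert the Fejér weights, and use $F\ge0$. For (12), use $F(t)\gtrsim W$ on $|t|\le2/W$, the bound $F(t)\le\min\{W,\pi^2/(Wt^2)\}$, and separation.

The quantity to be controlled is $T=[\omega\nu]$.

**Lemma 3.** *Let $\mathcal G_j\subseteq\mathcal S$ have frequencies in $\Omega_j$, for $1\le j\le L$, and let $\mathcal G_0$ be the remaining tuples. Put $\Gamma=\|x-x^*\|+T+[\nu_{\mathcal G_0}]$. Then*

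$$\|e\|_{[-2W,0)\cup[N,N+2W)}\lesssim\Gamma,\qquad\sum_j\|x(\mathcal G_j)-c_j^*a_j^*\|^2\lesssim\lambda^{-5}\Gamma^2.$$

*Proof.* Fix $k_0\in\{0,N-W\}$. Taylor's formula reads

$$e^{\mathrm ilf}=e^{\mathrm ilf_j}\big(1+\mathrm il(f-f_j)\big)-l^2\int_{f_j}^f(f-t)e^{\mathrm ilt}dt.$$

Absorbing the factor $e^{\mathrm ik_0f}$ into the coefficient of each tuple gives

$$\hat\mu_{\mathcal G_j}(k_0+l)-c_j^*b_j^{\mathsf H}e^{\mathrm i(k_0+l)f_j}=\Big(\alpha_j+\beta_j\frac lW\Big)e^{\mathrm ilf_j}+\frac{l^2}{W^2}\hat\xi_j(l). \tag{13}$$

Here $\xi_j$ is a vector measure on $\Omega_j$ of total variation at most $(\omega\nu)(\Omega_j)$. By (12), $\big[\sum_j|\xi_j|\big]\lesssim T$.

Put $Y(l)=\sum_j(\alpha_j+\beta_jl/W)e^{\mathrm ilf_j}$. Summing (13) over $j$ and applying (11) gives $\|Y\|_{[0,W)}\lesssim\Gamma$.

In the quadratic form $\|Y\|_{[0,W)}^2$, each diagonal block is the Gram matrix of $1$ and $l/W$. Its least eigenvalue is $\gtrsim W$. By (6), the remaining part of the form has norm $\lesssim1/\Delta$. Hence

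$$W\sum_j(\|\alpha_j\|^2+\|\beta_j\|^2)\lesssim\Gamma^2.$$

By (11) and (12), it follows that $\|Y\|_{[-2W,3W)}\lesssim\Gamma$, and then $\|e\|_{[k_0-2W,k_0+3W)}\lesssim\Gamma$. The two choices of $k_0$ give the first claim.

For the second claim, take $k_0=0$ and sum the squared norms in (13) over $0\le l<N$ and over $j$. Use $N/W\le2/\lambda$ and $W\sum_j(\omega\nu)(\Omega_j)^2\lesssim T^2$. ∎

The next lemma uses positivity. It allows arbitrary imaginary masses at the points $f_j$, which is what makes the final rate independent of the amplitudes.

**Lemma 4.** *For any $\vartheta\in\mathbb R^L$, the sequence*

$$\Phi(l)=\hat\nu(l)-\hat\nu^*(l)+\mathrm i\sum_j\vartheta_je^{\mathrm ilf_j}$$

*satisfies $T\lesssim\|\Phi\|_{[0,2W)}$.*

*Proof.* Write $\|\Phi\|$ for this norm. Let $u_W(f)=(e^{\mathrm ilf})_{l=0}^{W-1}$, and let $U$ have columns $u_W(f_j)$. By (6), $\frac W2I\preceq U^{\mathsf H}U\preceq2WI$. Let $\Pi$ project onto the orthogonal complement of the range of $U$.

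*Step 1: bounding $\vartheta$.* Let $\Theta$ be the $W\times W$ Hermitian Toeplitz matrix whose entry at row-minus-column index $l$ is $\mathrm i\,\mathrm{sgn}(l)\sum_j\vartheta_je^{\mathrm ilf_j}$. Then $\|\Theta\|\lesssim W\|\vartheta\|$. The Hermitian matrix

$$H=\int u_Wu_W^{\mathsf H}\,d(\nu-\nu^*)+\Theta$$

has entries $\Phi(l)$ below the diagonal and $\operatorname{Re}\Phi(0)$ on it. Thus $\|H\|\le\sqrt{2W}\|\Phi\|$.

Choose $\varsigma_j=\pm1$ with $\varsigma_j\vartheta_j=|\vartheta_j|$, and let $U'$ have columns $u_W(f_j+2\pi\varsigma_j/W)$. Set

$$V_0=U'\operatorname{diag}(|\vartheta_j|)\,U'^{\mathsf H},\qquad V=\Pi V_0\Pi\succeq0.$$

The matrix $U^{\mathsf H}U'$ has zero diagonal. Splitting the columns by the sign $\varsigma_j$ and using (6) gives $\|U'\|_{\rm op}\lesssim\sqrt W$ and $\|U^{\mathsf H}U'\|_{\rm op}\lesssim1/\Delta$. Hence $\|(I-\Pi)U'\|_{\rm op}\lesssim1/(\sqrt W\Delta)$, and

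$$\|V\|\lesssim W\|\vartheta\|,\qquad\|V-V_0\|\le2\|(I-\Pi)V_0\|\lesssim\|\vartheta\|/\Delta.$$

Direct expansion gives

$$\operatorname{tr}(V_0\Theta)=\sum_{j,k}|\vartheta_j|\vartheta_k\sum_{|l|<W}(W-|l|)\,\mathrm i\,\mathrm{sgn}(l)\,e^{-2\pi\mathrm i\varsigma_jl/W}e^{\mathrm il(f_k-f_j)}.$$

The terms with $j=k$ sum to $W\cot(\pi/W)\|\vartheta\|^2$. By (6), applied to each sign separately, the other terms sum to $O(W\|\vartheta\|^2/\Delta)$. Since $W\Delta$ is large, $\operatorname{tr}(V\Theta)\gtrsim W^2\|\vartheta\|^2$.

On the other hand, $\nu\ge0$ and $VU=0$ imply

$$\operatorname{tr}(V\Theta)\le\operatorname{tr}(VH)\lesssim W^{3/2}\|\vartheta\|\,\|\Phi\|.$$

Therefore $\sqrt W\|\vartheta\|\lesssim\|\Phi\|$. By (11), (12) and conjugate symmetry,

$$\|\hat\nu-\hat\nu^*\|_{(-2W,2W)}\lesssim\|\Phi\|. \tag{14}$$

*Step 2: bounding $T$.* Consider the MUSIC noise-space function $\psi(f)=\|\Pi u_W(f)\|^2/W$. It is a trigonometric polynomial of degree less than $W$, takes values in $[0,1]$, and vanishes at every $f_j$.

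We claim that $\psi\gtrsim\omega$. Suppose $f_1$ is the nearest support point to $f$. Choose $\gamma$ so that $p=u_W(f)-\gamma u_W(f_1)$ is orthogonal to $u_W(f_1)$. Then

$$\|p\|^2=W-F(f-f_1)\gtrsim W\omega(f),\qquad|1-\gamma|\le2\sqrt{\omega(f)}.$$

For $j\ne1$ and $t$ on the arc from $f_1$ to $f$, we have $|t-f_j|\ge|f_1-f_j|/2$. On that arc, $u_W(f_j)^{\mathsf H}u_W(t)$ is $O(1/|f_1-f_j|)$. By summation by parts, its derivative is $O(W/|f_1-f_j|)$. Hence $|u_W(f_j)^{\mathsf H}p|\lesssim\sqrt{\omega(f)}/|f_1-f_j|$, and

$$\|(I-\Pi)p\|^2\le\frac2W\|U^{\mathsf H}p\|^2\lesssim\frac{W\omega(f)}{(W\Delta)^2}.$$

Since $\Pi p=\Pi u_W(f)$, the claim follows.

Finally, $\psi\nu=\psi(\nu-\nu^*)$, and convolution with the coefficients of $\psi$ has norm at most $1$ on $\ell_2$. Thus $T\lesssim[\psi\nu]\le\|\hat\nu-\hat\nu^*\|_{(-2W,2W)}$, and (14) applies. ∎

**Lemma 5.** *For a sufficiently small absolute constant $\lambda$,*

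$$T\lesssim\|x-x^*\|+\sqrt N\,E.$$

*Proof.* Write $q(f)=\sum_kq_ke^{\mathrm ikf}$, with $q_k=0$ outside $[0,N)$. Split $q=q^++q^-$ by

$$q^-_k=\frac kNq_k,\qquad q_k^+=\Big(1-\frac kN\Big)q_k.$$

Thus $q^-=q'/(\mathrm iN)$. Bernstein's inequality gives $\|q^-(f)\|\le1$ and $\|q^+(f)\|\le2$. For an atom with parameters $(f,b)$, put

$$\chi=b^{\mathsf H}q^+(f)+\overline{b^{\mathsf H}q^-(f)}=b^{\mathsf H}q(f)+\frac{2\mathrm i}N\operatorname{Re}b^{\mathsf H}q'(f).$$

The function $t\mapsto1-\operatorname{Re}b^{\mathsf H}q(t)$ is nonnegative, and its second derivative is bounded by $N^2$. Hence $|\operatorname{Re}b^{\mathsf H}q'(f)|\le N\sqrt{2s}$. Together with (5), this gives

$$\operatorname{Re}\chi=1-s,\qquad|\operatorname{Im}\chi|\le3\sqrt{2s}. \tag{15}$$

In particular, $\chi=1$ on optimal atoms. Therefore

$$\widehat{\chi\nu}(l)-\hat\nu^*(l)=\sum_ke(k)\,q^+_{k-l}+\overline{\sum_ke(k)\,q^-_{k+l}}. \tag{16}$$

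We estimate (16) in $\ell_2$ over $0\le l<2W$. The indices $0\le k<N$ contribute at most $3\|x-x^*\|$, because the sums are sections of convolutions with symbols $q^\pm$.

The other indices in the first sum lie in $[N,N+2W)$. For these,

$$q^+_{k-l}=\frac lN\,q_{k-l}-\frac{k-N}N\,q_{k-l}.$$

Each term is a section of convolution with $q$, multiplied by a diagonal matrix of norm at most $2\lambda$. This operator therefore has norm at most $4\lambda$. The same holds for the indices $-2W\le k<0$ in the second sum, where $q^-_{k+l}=\frac{k+l}Nq_{k+l}$.

Apply Lemma 3 with $\mathcal G_j$ equal to all tuples whose frequency lies in $\Omega_j$. Then $[\nu_{\mathcal G_0}]\le T$, and

$$\|\widehat{\chi\nu}-\hat\nu^*\|_{[0,2W)}\lesssim\|x-x^*\|+\lambda T. \tag{17}$$

Now take $\vartheta_j=\sum_{\mathcal G_j}c\operatorname{Im}\chi$ in Lemma 4. By (15),

$$\widehat{\chi\nu}(l)-\hat\nu^*(l)-\Phi(l)=-\widehat{s\nu}(l)+\mathrm i\sum_{\mathcal G_0}c\operatorname{Im}\chi\,e^{\mathrm ilf}+\mathrm i\sum_j\sum_{\mathcal G_j}c\operatorname{Im}\chi\,(e^{\mathrm ilf}-e^{\mathrm ilf_j}).$$

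On $\mathcal G_0$, we have $\omega=1$. On $\mathcal G_j$, the difference $e^{\mathrm ilf}-e^{\mathrm ilf_j}$ is $l/W$ times the transform of a measure on $\Omega_j$ of total variation $\sqrt{\omega(f)}$. By (11), (12) and (15), the norm of the right side on $[0,2W)$ is

$$\lesssim[s\nu]+[\sqrt{s\omega}\,\nu]\lesssim\lambda T+\lambda^{-1}\sqrt W E.$$

The last step uses $\sqrt{s\omega}\le\lambda\omega+s/\lambda$ and (2). Lemma 4 and (17) now give

$$T\lesssim\|x-x^*\|+\lambda T+\lambda^{-1}\sqrt NE.$$

The implied constant does not depend on $\lambda$. Fix $\lambda$ small enough to absorb the middle term. ∎

*Proof of Theorem 3.* From now on $\lambda$ is an absolute constant, and $\rho=\sqrt N$. Put $\Xi=\|x-x^*\|+\sqrt NE$.

Since $|u(f)^{\mathsf H}u(f')|\le\pi/|f-f'|$, the optimal atoms are at least $D=\sqrt N$ apart. Define $\mathcal C_j$ as in Lemma 2, and let $R\in[D/4,D/3]$. This event has probability $1/24$. An atom of $\mathcal C_j$ has $|u(f)^{\mathsf H}u(f_j)|\ge N/2$, so $|f-f_j|\le2\pi/N$ and $f\in\Omega_j$.

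For any atom, (5) and Bernstein's inequality give

$$\|a-a_j^*\|\le\sqrt N\big(N|f-f_j|+\|b-b_j\|\big)\le\sqrt N\big(2N|f-f_j|+\sqrt{2s}\big).$$

Hence $\omega+s\gtrsim1$ on $\mathcal C_0$. Lemma 5, followed by Lemma 3 with $\mathcal G_j=\mathcal C_j$, yields

$$[\nu_{\mathcal C_0}]\lesssim\Xi,\qquad\sum_j\|x(\mathcal C_j)-c_j^*a_j^*\|^2\lesssim\Xi^2. \tag{18}$$

Every $\mathcal G\subseteq\mathcal S$ satisfies $\|x(\mathcal G)\|\lesssim[\nu_{\mathcal G}]$, by (11). Every $\mathcal G\subseteq\mathcal P_j$ also satisfies $\|x(\mathcal G)\|\ge(\sqrt N-R)\,m(\mathcal G)$. Therefore

$$N\sum_jm(\mathcal P_j\cap\mathcal C_0)^2\lesssim\sum_j[\nu_{\mathcal P_j\cap\mathcal C_0}]^2\le[\nu_{\mathcal C_0}]^2\lesssim\Xi^2.$$

By (10), $\sum_j\|x(\mathcal P_j)-x(\mathcal C_j)\|^2\lesssim\Xi^2$. Moreover, $\mathcal Q_L\subseteq\mathcal C_0\cup\bigcup_j(\mathcal C_j\setminus\mathcal P_j)$, so (10) and (12) give $\|x(\mathcal Q_L)\|\lesssim\Xi$.

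With (18), the left side of (9) is therefore $\lesssim\Xi^2\lesssim(1+\zeta NE)E/\zeta$. For every $\bar E$, Lemma 1 thus applies with $p_0=1/24$ and $\kappa\lesssim1+\zeta N\bar E$.

Put $t=1+B/\sqrt L$, and divide the run into three phases.

1. By (8), the error is at most $t/(\zeta N)$ after $\lceil2B\sqrt L\rceil$ iterations.
2. Lemma 1 with $\kappa\lesssim t$ brings it to $1/(\zeta N)$ in $O\big(tL\log^2(2t)\log^2(2L)\log(2t/\eta)\big)$ iterations.
3. Lemma 1 with $\kappa\lesssim1$ brings it to $\varepsilon^2/(2\zeta Nh_0^2)$ in $O\big(L\log^2(2L)\log(2h_0/(\varepsilon\eta))\big)$ iterations. By (8), the solver then stops.

Allow failure probability $\eta/2$ in each of the last two phases, and add the counts. ∎

### B. Arbitrary Observations

Separation is needed for the uniform constant above, but not for linear convergence itself.

**Theorem 4.** *For every atomic set (4), every $y$ and every $\zeta>0$, there is $C=C(\mathcal A,y,\zeta)$ such that, for all $\varepsilon,\eta\in(0,1)$, Algorithm 1 satisfies $K\le C\log(2/(\varepsilon\eta))$ with probability at least $1-\eta$.*

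The proof is in the Appendix. It covers contact of any order, contact points of zero weight, and solutions with infinitely many optimal decompositions.

## VI. Discussion and Future Works

The bounds count iterations with exact projections. They do not analyze the FFT-and-Newton routine used for the projection in [1]. Each iteration also has $O(n|\mathcal S|)$ bookkeeping cost, and no numerical comparison is claimed.

The separation constant in Theorem 3 has not been optimized. The initial phase grows with $B$, and $B$ grows with $N$ under the usual choice of $\zeta$ at fixed per-sample signal-to-noise ratio. Continuation in $\zeta$ might reduce this dependence.

For two-dimensional and compressed atoms, Theorem 2 always applies. Lemma 6 below, with $\phi=\sqrt s$, also gives a linear rate when the slack has finitely many linearly independent zeros and grows quadratically around them. Whether Theorem 3 has a two-dimensional analogue remains open.

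## VII. Conclusion

Cyclic refinement of single atoms does not always solve AST. Refining groups, with the same projection, restores termination on every compact symmetric atomic set and converges linearly on every one-dimensional line spectral problem of the form (4). When the solution has $L$ separated frequencies, the eventual cost per digit is $O(L\log^2 2L)$ iterations, whatever the certificate.

## Appendix: Proof of Theorem 4

Here $O(\cdot)$ may depend on $(\mathcal A,y,\zeta)$, but it is uniform over families with $E\le h^*$. Such families have $m(\mathcal S)\le2h^*$. By (2) and Cauchy–Schwarz,

$$\sum_{\mathcal S}c\sqrt{s(a)}=O(\sqrt E). \tag{19}$$

By (8), it suffices to verify the hypothesis of Lemma 1 for some $L$, $\kappa$, $p_0>0$ and $\bar E>0$.

**Lemma 6.** *Let $\phi:\mathcal A\to[0,\infty)$ be continuous, with finitely many zeros $a_1^*,\dots,a_L^*$, and suppose $\sum_{\mathcal S}c\,\phi(a)=O(\sqrt E)$. Suppose there are linearly independent real subspaces $V_j$ with $\operatorname{dist}(a,V_j)=O(\phi(a))$ near $a_j^*$. Then the hypothesis of Lemma 1 holds.*

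*Proof.* An optimal family uses only zeros of $\phi$, so it can be written as $(c_j^*,a_j^*)_{j\le L}$ with $c_j^*\ge0$. Also $a_j^*\in V_j$. Define $\mathcal C_j$ as in Lemma 2.

By compactness, $\phi$ is bounded below away from its zeros. Hence $m(\mathcal C_0)=O(\sqrt E)$ and $\operatorname{dist}(x(\mathcal C_j),V_j)=O(\sqrt E)$.

The vectors $x(\mathcal C_j)-c_j^*a_j^*$ sum to $x-x^*-x(\mathcal C_0)=O(\sqrt E)$. By independence of the $V_j$, each of them is $O(\sqrt E)$. Lemma 2 now gives (9). ∎

Consider the nonnegative trigonometric polynomial $p=w^{-2}-\|q\|^2$, whose degree is at most $N-1$.

**Case 1: $p\not\equiv0$.** Its zeros $f_j$ have orders $2k_j$, with $\sum_jk_j\le N-1$. By (5), each corresponds to exactly one zero of $s$. Take $\phi=\sqrt s$ and

$$V_j=\Big\{\sum_{k<k_j}u^{(k)}(f_j)\beta_k^{\mathsf H}:\ \beta_k\in\mathbb C^M\Big\}.$$

These spaces are independent, because a confluent Vandermonde matrix with at most $N$ columns has full column rank. Near the $j$-th zero, Taylor's formula and (5) give

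$$\operatorname{dist}(a,V_j)=O(|f-f_j|^{k_j})=O(\sqrt{p(f)})=O(\phi(a)).$$

Lemma 6 applies, by (19).

**Case 2: $p\equiv0$.** Every $\alpha(f)=w(f)^2u(f)q(f)^{\mathsf H}$ is now an atom of zero slack. By (5), an atom $a$ of frequency $f$ satisfies

$$\|a-\alpha(f)\|\le\rho\sqrt{2s(a)}. \tag{20}$$

Let $\mathcal T_d$ be the real trigonometric polynomials of degree at most $d$. We first show that the functions $f\mapsto\langle X,\alpha(f)\rangle$, for $X\in\mathbb C^{N\times M}$, form a space $g\mathcal T_d$ with $g$ smooth and positive.

Put $t=e^{\mathrm if}$ and $J=N-1$, and let $\mathbb C[t]_k$ denote the polynomials of degree at most $k$. Let $q_{(i)}$ be the components of $q$, and let $q_{(i)}^\#=t^J\overline{q_{(i)}}$ be their conjugate reversals. The complex span of the functions in question is

$$w^2t^{-J}\sum_i\big(q_{(i)}\,\mathbb C[t]_J+q_{(i)}^\#\,\mathbb C[t]_J\big).$$

Regard the $q_{(i)}$ and $q_{(i)}^\#$ as binary forms of degree $J$, and let $G$ be their greatest common divisor. Its zeros are symmetric under $t\mapsto1/\bar t$. None lies on the unit circle, since $\|q\|=1/w$. Hence $G$ has even degree $2k$, and after scaling $t^{-k}G$ is positive on the circle.

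The cofactors have no common zero, so two linear combinations of them are coprime. By Sylvester's resultant theorem, these generate all forms of degree at least $2(J-2k)-1$. The sum above is therefore $G\,\mathbb C[t]_{2J-2k}$. This proves the claim, with $g=w^2t^{-k}G$ and $d=J-k$.

For a measure $\sigma$, let $\mathcal M(\sigma)$ be the functional $\tau\mapsto\int g\tau\,d\sigma$ on $\mathcal T_d$. Then $\mathcal M(\sigma)$ and $\int\alpha\,d\sigma$ determine each other linearly. Define $\nu$ and $\nu^*$ as in Section V. By (2), (19) and (20),

$$\mathcal M(\nu)-\mathcal M(\nu^*)=O(\sqrt E). \tag{21}$$

Conversely, by (2), any finitely supported $\sigma\ge0$ with $\mathcal M(\sigma)=\mathcal M(\nu^*)$ defines an optimal family with atoms $\alpha(f)$. Let $f_1,\dots,f_L$ be the support of $\nu^*$.

*Case 2a: $L\le d$.* Put $\tau_0(f)=\prod_j(1-\cos(f-f_j))\in\mathcal T_d$ and $\phi=\sqrt s+\tau_0(f)$. The zeros of $\phi$ are the atoms $\alpha(f_j)$. By (19) and (21), $\sum c\,\phi=O(\sqrt E)$.

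Let $V_j$ be the real span of $\alpha(f_j)$ and $\alpha'(f_j)$. These spaces are independent, because $g\mathcal T_d$ interpolates arbitrary values and first derivatives at $L\le d$ points. Near $\alpha(f_j)$, (20) gives

$$\operatorname{dist}(a,V_j)=O(\sqrt s+|f-f_j|^2)=O(\phi(a)).$$

Lemma 6 applies.

*Case 2b: $L>d$.* For sufficiently small $E$, the form $\int(\tau^2+\tau'^2)g\,d\nu$ is uniformly positive definite on $\mathcal T_d$. To see this, suppose otherwise. Weak compactness then gives $\sigma\ge0$ with $\mathcal M(\sigma)=\mathcal M(\nu^*)$, supported on the multiple zeros of a nonzero $\tau\in\mathcal T_d$. There are at most $d$ such zeros. The product $\tau_0$ formed from them has $\int g\tau_0\,d\sigma=0<\int g\tau_0\,d\nu^*$, a contradiction.

Define $\Psi:\mathcal T_d\to\mathcal T_d^*$ by

$$\Psi(\tau)(\tilde\tau)=\int(1+\tau(f))\,\tilde\tau\big(f+\tau'(f)\big)\,g(f)\,d\nu(f).$$

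Then $\Psi(0)=\mathcal M(\nu)$, and the derivative of $\Psi$ at $0$ is the positive definite form above. Its second derivatives are uniformly bounded on the unit ball, since $\nu$ has bounded mass. For small $E$, the inverse function theorem and (21) give $\tau=O(\sqrt E)$ with $\Psi(\tau)=\mathcal M(\nu^*)$.

Replace each tuple $(c,a)$ of frequency $f$ by $(\tilde c,\alpha(\tilde f))$, where

$$\tilde f=f+\tau'(f),\qquad\tilde c=c\,(1+\tau(f))\,g(f)/g(\tilde f)>0.$$

The new family is optimal. By (19) and (20), $\sum\|ca-\tilde c\,\alpha(\tilde f)\|=O(\sqrt E)$.

A pruned family has at most $n$ tuples, with distinct atoms. For $R=0$, the groups $\mathcal P_1,\dots,\mathcal P_n$ are therefore its single tuples followed by empty groups, and $\mathcal Q_n=\emptyset$. Thus $R=0$ is $(n,\kappa)$-good for a fixed $\kappa$, and Lemma 1 applies with $p_0=1/2$. ∎
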